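# When Does a Distributed MPC Race Keep Its Order?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the corridor race of Poghosyan, Manucharyan, Aramyan, Hovakimyan and Bakaryan, a distributed model predictive control (MPC) scheme in which each UAV is penalized for every UAV ahead of it. For the unconstrained race, with exact path-following and a start at nominal pace, we determine exactly when the broadcast plans preserve every initial order. For each prediction horizon $K$, the criterion is an upper bound on the fleet size, computed from a Riccati recursion. The bound decreases strictly with $K$ and has closed forms at $K=1$ and as $K\to\infty$. Within the bound, every gap shrinks monotonically and exponentially to zero. Beyond it, there are starts from which the last UAV plans to pass the whole fleet. The pass is also flown when $K=1$, and for every $K$ in large enough fleets that exceed the threshold by a fixed margin. The same threshold applies under rate and acceleration limits when the initial spread is below an explicit value. Finally, we show that adding rank-dependent offsets gives a race that, under the same conditions, creates and keeps a prescribed spacing.

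## I. Introduction

A fleet approaching a narrow corridor must settle on an order of passage and keep it. In the time-critical cooperative path-following framework [3], the progress of each UAV is a single number, its virtual time. The order of passage is the order of these numbers, and an exchange of places inside the corridor is a conflict.

Poghosyan et al. [1], building on the game formulation of [2], coordinate virtual times by distributed MPC (DMPC). For a quadratic synchronization cost, they prove local exponential convergence with horizon $K=1$ and a small time step. For the corridor they propose a different cost, under which each UAV pays for all UAVs ahead of it. They report a collision-free simulation of this race with four vehicles, but do not analyze it.

The race has a built-in tension: the last UAV has the most opponents ahead, so it is pushed hardest. We ask how many UAVs can race before one of them overtakes, and whether looking further ahead helps.

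Call the race *orderly* if, from every ordered start at nominal pace, the broadcast plans never cross. Let $w_1,w_2,w_3$ weigh racing, pace keeping and control effort, and let $h$ be the time step. We prove that the unconstrained race of $N$ UAVs, with exact path-following, is orderly if and only if

$$
(N-1)\,w_1h^4/w_3\le c_K ,
$$

where $c_K$ depends only on $K$ and $w_2h^2/w_3$ (Theorems 1 and 2). The thresholds satisfy $c_1>c_2>\cdots$ (Lemma 2). With $C=(N-1)w_1$, the two extreme cases are

$$
\begin{aligned}
\text{orderly for }K=1&\iff w_2\ge\sqrt{2Cw_3}+Ch^2/4,\\
\text{orderly for every }K&\iff w_2\ge\sqrt{4Cw_3}+Ch^2/4 .
\end{aligned}\tag{1}
$$

For small $h$, a long horizon therefore roughly halves the admissible number of followers. We also show that an orderly race never widens a gap, and that all gaps tend to zero. The race thus uses up the separation it starts with. A small change of cost repairs this (Corollary 1).

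The race is nonlinear, so the modal analysis of [1] does not apply. We use a comparison principle for the local optimization problem, which holds whenever a related linear-quadratic problem has a positive optimal plan that reproduces itself, up to a factor, after one MPC step. A log-concavity argument shows that such a plan persists until the closed-loop poles first meet. An exact formula for their discriminant then gives the dependence on $K$.

Existing convergence results for MPC consensus, such as [4] and [5], rest on the geometry of optimal paths or on terminal constraints, and concern agreement rather than order. MPC designs for platoons and drones address collisions through dedicated safety mechanisms [6], [7]. Collision avoidance through positivity of the closed loop is known for platoons under linear feedback [8], [9]. We are not aware of an earlier exact, horizon-dependent ordering criterion for a DMPC scheme.

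Several of our tools have precedents. The invariant cone is the usual one in nonovershooting control [10], and the comparison arguments follow monotone systems theory [11]. Proving positivity of a fourth-order operator through second-order factors is a classical idea; see [12] and the work of Schröder discussed there. All facts we need are proved below.

## II. Preliminaries

### A. Virtual Time

UAV $i\in\{1,\dots,N\}$, where $N\ge2$, tracks the point $x_{d,i}(\gamma_i(t))$ of a preplanned trajectory. The function $\gamma_i$ is its virtual time, and $\dot\gamma_i=1$ is the nominal pace. We work with the deviation $\delta_i(t)=\gamma_i(t)-t$ and the input $u_i=\ddot\delta_i$. The vehicle limits are

$$
\dot\delta_{i,\min}\le\dot\delta_i\le\dot\delta_{i,\max},\qquad |u_i|\le\ddot\gamma_{i,\max},\tag{2}
$$

with $\dot\delta_{i,\min}<0<\dot\delta_{i,\max}$ and $\ddot\gamma_{i,\max}>0$.

### B. Passage Order

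UAV $i$ is *ahead of* UAV $j$ if $\delta_i>\delta_j$. All gaps are measured in virtual time. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. These operations, and all inequalities between vectors, are understood entrywise.

## III. Main Approach

Fix $h,w_1,w_2,w_3>0$ and $K\ge1$. At step $k\ge1$, UAV $i$ receives the previous plans of all other UAVs and minimizes

$$
w_1\sum_{\tau=1}^K\sum_{j\ne i}\big[(\delta^{k-1}_{j,\tau}-\delta^k_{i,\tau})^+\big]^2+w_2\sum_{\tau=1}^K(\dot\delta^k_{i,\tau})^2+w_3\sum_{\tau=0}^{K-1}(u^k_{i,\tau})^2\tag{3}
$$

subject to

$$
\begin{aligned}
\delta^k_{i,\tau+1}&=\delta^k_{i,\tau}+h\dot\delta^k_{i,\tau}+\tfrac{h^2}{2}u^k_{i,\tau},&\dot\delta^k_{i,\tau+1}&=\dot\delta^k_{i,\tau}+hu^k_{i,\tau},\\
\delta^k_{i,0}&=\delta^{k-1}_{i,1}-\alpha_i^k,&\dot\delta^k_{i,0}&=\dot\delta^{k-1}_{i,1}.
\end{aligned}\tag{4}
$$

Here $\alpha^k_i$ is the path-following correction. The UAV applies $u^k_{i,0}$, so the value at $\tau=1$ is flown and later values are predictions. This is the *unconstrained race*. The *constrained race* also imposes (2) along each plan.

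The cost (3) is the competitive cost of [1, Sec. V-B], with three conventions.

- We study the racing phase alone, so the racing term is active throughout.
- As in the description and the algorithm of [1], UAV $i$ compares its new plan with the others' previous plans. The formula displayed there has the two superscripts interchanged.
- We omit the tie-breaking term, a nonnegative penalty supported on finitely many hyperplanes. It does not change the infimum, and every minimizing sequence still converges to the minimizer of (3).

**Assumption 1.** The UAVs start at nominal pace: $\delta^0_{i,\tau}=\gamma_i^0$ and $\dot\delta^0_{i,\tau}=0$ for all $\tau$. They are labeled so that $\gamma^0_1\ge\dots\ge\gamma^0_N$.

**Assumption 2.** Path-following is exact: $\alpha^k_i=0$.

The race is *orderly* if, under these assumptions, $\gamma_1^0>\dots>\gamma_N^0$ implies $\delta^k_{1,\tau}>\dots>\delta^k_{N,\tau}$ for all $k$ and $\tau$.

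We now remove the dynamics by a change of variables. Put

$$
a=w_1h^4/w_3,\qquad b=w_2h^2/w_3 .
$$

A *plan* is a vector $\mathbf z=(z_{-1},z_0,\dots,z_K)$, and $(z_{-1},z_0)$ is its *initial pair*. Set

$$
y_\tau=\tfrac12(z_{\tau-1}+z_\tau),\qquad v_\tau=z_\tau-z_{\tau-1},\qquad \bar u_\tau=v_{\tau+1}-v_\tau .
$$

The solutions of the first line of (4) are exactly the sequences $(\delta_\tau,h\dot\delta_\tau,h^2u_\tau)=(y_\tau,v_\tau,\bar u_\tau)$. Under Assumption 2, the second line says that the next initial pair is $(z_0,z_1)$.

For a fixed initial pair, $\mathbf y=(y_1,\dots,y_K)$ is a system of coordinates on plans. For $c\ge0$, define

$$
E_c(\mathbf z)=\sum_{\tau=1}^K\big(cy_\tau^2+bv_\tau^2+\bar u_{\tau-1}^2\big),\qquad F(\mathbf z)=\tfrac12\nabla_{\mathbf y}E_0 .
$$

We call $F$ the *load* of the plan. It is linear in $\mathbf z$ and vanishes on constant plans. The cost (3) is strongly convex, so its minimizer $\mathbf z_i^k$ is unique and depends continuously on the data. In the unconstrained race it is characterized by

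$$
F(\mathbf z^k_i)=a\sum_{j\ne i}(\mathbf y_j^{k-1}-\mathbf y_i^k)^+ .\tag{5}
$$

Differentiating $E_0$ with respect to $v_\tau$, and setting $v_{K+1}=v_K$, gives for every plan

$$
(2+b)v_\tau-v_{\tau-1}-v_{\tau+1}=\tfrac12F_\tau+\sum_{s>\tau}F_s,\qquad 1\le\tau\le K.\tag{6}
$$

Summing (6) from $\tau+1$ to $K$ gives

$$
\bar u_\tau=b(z_\tau-z_K)+\sum_{s>\tau}\big(s-\tau-\tfrac12\big)F_s,\qquad 0\le\tau<K.\tag{7}
$$

**Lemma 1.** *Let $0\le s<K$. Suppose that $v_s\ge0$ and that $F_\tau\ge0$ for all $\tau>s$. Then $v_\tau\ge v_{\tau-1}/(2+b)\ge0$ for all $\tau>s$. If one of these loads is positive, then $v_\tau>0$ for all $\tau>s$.*

*Proof.* The right side of (6) is nonnegative for $\tau>s$. At a negative minimum of $v_s,\dots,v_K$, the left side would be negative. Hence these velocities are nonnegative, and (6) gives $(2+b)v_\tau\ge v_{\tau-1}$. The inequality is strict at $\tau=s+1$ if one of the loads is positive. $\square$

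## IV. Ordering Proof

We first define the threshold and prove the comparison principle. We then treat the unconstrained race, and finally return to the vehicle limits and the path-following errors.

### A. The Threshold

The minimum of $E_c$ over $n$ steps, as a function of $(z_0,v_0)$, is the quadratic form $V_n(z,v)=p_nz^2+2q_nzv+(1-d_n)v^2$. Here $p_0=q_0=0$, $d_0=1$ and

$$
\begin{aligned}
1/d_{n+1}&=2+b+c/4+p_n+2q_n-d_n,\\
q_{n+1}&=d_{n+1}(c/2+p_n+q_n),\\
p_{n+1}&=c+p_n-q_{n+1}^2/d_{n+1}.
\end{aligned}\tag{8}
$$

Indeed, (8) is equivalent to the identity

$$
(v'-v)^2+bv'^2+c\big(z+\tfrac{v'}2\big)^2+V_n(z+v',v')=V_{n+1}(z,v)+\frac{(v'-d_{n+1}v+q_{n+1}z)^2}{d_{n+1}} .
$$

The forms $V_n$ are nonnegative and nondecreasing in $n$. Hence, for $n\ge1$, we have $0<d_n<1$ and $0\le q_n\le\sqrt c$, with $q_n>0$ when $c>0$. Summing the identity along a plan gives

$$
E_c(\mathbf z)=V_K(z_0,v_0)+\sum_{\tau=1}^K\frac{\ell_\tau^2}{d_{K-\tau+1}},\tag{9}
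$$

where, with $n=K-\tau+1$,

$$
\ell_\tau=z_\tau-(1+d_n-q_n)z_{\tau-1}+d_nz_{\tau-2}.
$$

Thus $F=-c\mathbf y$ holds exactly when all $\ell_\tau$ vanish. The receding-horizon closed loop for $E_c$ has characteristic polynomial

$$
\pi_c(\mu)=\mu^2-(1+d_K-q_K)\mu+d_K .
$$

We define $c_K$ as the **least positive value of $c$ at which the discriminant of $\pi_c$ vanishes**. At $c=0$ the discriminant is $(1-d_K)^2>0$.

**Lemma 2.** *For every $b>0$ the numbers $c_K$ exist, and*

$$
4\big(\sqrt{b+2}-\sqrt2\big)^2=c_1>c_2>\cdots,\qquad \lim_{K\to\infty}c_K=c_\infty:=4\big(\sqrt{b+4}-2\big)^2 .
$$

*Proof.* We linearize (8), compute the increments of a scaled discriminant, and study their signs.

*Step 1: linearization.* Let $\hat b=b-c/4$. Put $W_{-1}=W_0=1$, $W_n=W_{n-1}/d_n$ and $Q_n=q_nW_n$, with $Q_{-1}=c/2$. The second line of (8) reads

$$
p_nW_n=Q_{n+1}-Q_n-cW_n/2 .
$$

Substituting this into the other two lines gives, for $n\ge0$,

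$$
W_{n+1}+W_{n-1}=(2+\hat b)W_n+Q_{n+1}+Q_n,\tag{10}
$$

$$
W_{n-1}Q_{n+1}+W_nQ_{n-1}=cW_nW_{n-1}+Q_n(W_n+W_{n-1}-Q_n).\tag{11}
$$

At $n=0$, (11) holds by the choice of $Q_{-1}$. Subtracting (11) at $n$ from (11) at $n+1$ yields

$$
W_n\big[Q_{n+2}-Q_{n-1}-c(W_{n+1}-W_{n-1})\big]=(Q_{n+1}-Q_n)(W_{n+1}+W_n+W_{n-1}-Q_{n+1}-Q_n).
$$

By (10), the last factor equals $(3+\hat b)W_n$. Therefore $\omega_n=W_n-W_{n-1}$ and $\zeta_n=Q_{n+1}-Q_n$ solve the linear system

$$
\begin{aligned}
\omega_{n+1}+\omega_{n-1}&=(2+\hat b)\omega_n+\zeta_n+\zeta_{n-1}&&(n\ge1),\\
\zeta_{n+1}+\zeta_{n-1}&=(2+\hat b)\zeta_n+c(\omega_{n+1}+\omega_n)&&(n\ge0),
\end{aligned}
$$

with $\omega_0=0$, $\omega_1=b+c/4$ and $\zeta_0=-\zeta_{-1}=c/2$. Define

$$
\chi_\pm=\sqrt{b+4}\pm\frac{\sqrt c}{2},\qquad \kappa_\pm=\frac12\Big(\frac{b}{\sqrt{b+4}}\pm\frac{\sqrt c}2\Big),
$$

and let $S^\pm_0=0$, $S^\pm_1=1$, $S^\pm_{j+1}=\chi_\pm S^\pm_j-S^\pm_{j-1}$. Since $\chi_\pm^2-4-\hat b=\pm\sqrt c\,\chi_\pm$, substitution shows that

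$$
\omega_n=\kappa_+S^+_{2n}+\kappa_-S^-_{2n},\qquad \zeta_n=\sqrt c\,\big(\kappa_+S^+_{2n+1}-\kappa_-S^-_{2n+1}\big).
$$

*Step 2: the discriminant.* The discriminant for horizon $n$, multiplied by $W_n^2$, is

$$
D_n=(W_n+W_{n-1}-Q_n)^2-4W_nW_{n-1},\qquad D_0=0 .
$$

This expression is symmetric in $W_n,W_{n-1},Q_n$, so

$$
D_{n+1}=(\omega_{n+1}-Q_{n+1})^2-4W_nQ_{n+1},\qquad D_n=(\omega_n+Q_n)^2-4W_nQ_n .
$$

By (10), the two quantities being squared differ by $\hat bW_n$. Hence $D_{n+1}-D_n=W_n\Gamma_n$, where $\Gamma_n=\hat b(\omega_{n+1}+\omega_n)-(\hat b+4)\zeta_n$. Using $\hat b+4=\chi_+\chi_-$ and $\sqrt c=\chi_+-\chi_-$, we obtain

$$
\Gamma_n=\kappa_+\chi_+(\chi_-^2-4)S^+_{2n+1}+\kappa_-\chi_-(\chi_+^2-4)S^-_{2n+1}.\tag{12}
$$

*Step 3: signs.* We have $D_1=\hat b^2-2c$, which gives the stated value of $c_1$. It exceeds $c_\infty$. For $0<c\le c_1$,

$$
\frac{\sqrt c}2\le\frac b{\sqrt{b+2}+\sqrt2}<\frac b{\sqrt{b+4}},
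$$

so $0<\kappa_-<\kappa_+$ and $0<\chi_-<\chi_+$. Also $\chi_+>2$.

If $0<c\le c_\infty$, then $\chi_-\ge2$. By (12), every $\Gamma_n$ is positive, so $D_n>0$ for all $n\ge1$.

If $c_\infty<c\le c_1$, write $\chi_+=2\cosh t$ and $\chi_-=2\cos\phi$, with $t>0$ and $0<\phi<\pi/2$. Then $S_j^+=\sinh jt/\sinh t$ and $S_j^-=\sin j\phi/\sin\phi$. So $\Gamma_n$ has the sign of

$$
\frac{\kappa_-\chi_-}{\kappa_+\chi_+}\,\Psi(2n+1)-1,\qquad \Psi(j)=\frac{\sinh^3t\;\sin j\phi}{\sin^3\phi\;\sinh jt}.
$$

The function $\Psi$ is strictly decreasing on $(0,\pi/\phi]$, because $\sin s/s$ decreases on $(0,\pi]$ and $\sinh s/s$ increases. An integer $j\ge\pi/\phi$ satisfies $j\ge3$ and

$$
\sin\phi\ge2/j,\qquad \sinh jt\ge4\sinh^3(jt/3)\ge4(j/3)^3\sinh^3t ,
$$

so $|\Psi(j)|\le27/32$. Consequently, once some $\Gamma_n\le0$, all later ones are negative. Moreover, $\Gamma_n\to-\infty$.

Suppose now that $c_K\in(c_\infty,c_1]$ exists. At $c=c_K$ we have $\sum_{n<K}W_n\Gamma_n=0$, so $\Gamma_K<0$ and $D_{K+1}<0$. By continuity, $c_{K+1}$ exists and lies in $(c_\infty,c_K)$.

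Finally, $W_n\ge1$, so $D_n\to-\infty$ for each $c\in(c_\infty,c_1]$. Hence $c_K\to c_\infty$. $\square$

### B. A Comparison Principle

A *positive mode* for $c>0$, with ratio $\mu\in(0,1)$, is a plan with positive entries such that

$$
F=-c\mathbf y,\qquad (z_{-1},z_0,z_1)=(1,\mu,\mu^2).
$$

The next lemma shows that positivity is automatic when the penalty is one-sided.

**Lemma 3.** *Let $c>0$ and $0<\mu<1$. If $F=-c\mathbf y^+$ and $(z_{-1},z_0,z_1)=(1,\mu,\mu^2)$, then $\mathbf z$ is a positive mode.*

*Proof.* By Lemma 1 applied to $-\mathbf z$, the entries of $\mathbf z$ decrease strictly. Suppose that $z_K\le0$, and let $m$ be the last index with $z_m>0$. Then $1\le m<K$. Put

$$
\Omega_\tau=z_\tau^2-z_{\tau-1}z_{\tau+1}.
$$

We prove by downward induction that $\Omega_\tau>0$ for $0\le\tau\le m$. This contradicts $\Omega_0=0$.

Clearly $\Omega_m>0$. Let $1\le\tau\le m$, assume that $\Omega_\tau,\dots,\Omega_m>0$, and set $\rho=z_\tau/z_{\tau-1}\in(0,1)$. Then

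$$
z_{s+1}\le\rho z_s\qquad(\tau-1\le s<K).
$$

For $s\le m$ this holds because the successive ratios decrease. For $s>m$ it holds because $z_{s+1}<z_s\le0$. It follows that $y_{s+1}^+\le\rho y_s^+$ for $\tau\le s<K$. Hence the sums

$$
J_\tau=\sum_{j=1}^{K-\tau}\big(j-\tfrac12\big)y^+_{\tau+j}
$$

satisfy $J_\tau\le\rho J_{\tau-1}$. By (7), $\bar u_\tau=b(z_\tau-z_K)-cJ_\tau$. Therefore

$$
\begin{aligned}
\Omega_{\tau-1}-\Omega_\tau&=z_{\tau-1}\bar u_\tau-z_\tau\bar u_{\tau-1}\\
&=-bz_K(z_{\tau-1}-z_\tau)+cz_{\tau-1}(\rho J_{\tau-1}-J_\tau)\ge0 .
\end{aligned}
$$

This completes the induction. Thus $z_K>0$, so all entries are positive and $F=-c\mathbf y$. $\square$

Define the cone $\mathcal C_\mu=\{(r,s):r\ge0,\ s\ge\mu r\}$. It contains $(1,1)$.

**Lemma 4 (comparison).** *Let $\mathbf z^*$ be a positive mode for $c$ with ratio $\mu$. Suppose that a plan $\mathbf z$ satisfies*

$$
(z_{-1},z_0)\in\mathcal C_\mu,\qquad F\ge-c\mathbf y^+ .
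$$

*Then $\mathbf z\ge z_{-1}\mathbf z^*\ge0$ and $(z_0,z_1)\in\mathcal C_\mu$. Moreover $\ell_1\ge0$, with strict inequality if $F_1>-cy_1$.*

*Proof.* Put $\rho_\tau=z^*_\tau/z^*_{\tau-1}$ and $\eta_\tau=z_\tau-\rho_\tau z_{\tau-1}$, so that $\rho_0=\rho_1=\mu$. Since $\ell_\tau(\mathbf z^*)=0$, every plan satisfies

$$
\eta_\tau=\frac{d_{K-\tau+1}}{\rho_{\tau-1}}\,\eta_{\tau-1}+\ell_\tau,\qquad z_\tau=\rho_\tau z_{\tau-1}+\eta_\tau .\tag{13}
$$

By hypothesis, $z_{-1}\ge0$ and $\eta_0\ge0$. If $\boldsymbol\ell\ge0$, then all $\eta_\tau\ge0$, and the first two conclusions follow. It remains to determine the sign of $\boldsymbol\ell$.

For the given initial pair, (13) shows that $\mathbf y=\mathbf y^0+H\boldsymbol\ell$, where $\mathbf y^0\ge0$ and $H$ is a nonnegative triangular matrix with diagonal entries $1/2$. Let $\mathbf f=F+c\mathbf y=\frac12\nabla_{\mathbf y}E_c$ and $\Lambda=\operatorname{diag}(d_K,\dots,d_1)$. Differentiating (9) with respect to $\boldsymbol\ell$ gives

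$$
\boldsymbol\ell=\Lambda H^T\mathbf f,\qquad \mathbf y=\mathbf y^0+G\mathbf f,\qquad G=H\Lambda H^T .
$$

The matrix $G$ has nonnegative entries. Its inverse is half the Hessian of $E_c$ in $\mathbf y$, which is $cI$ plus a positive definite matrix. Hence $c\|G\|_2<1$.

The hypothesis on $F$ says that $\mathbf f\ge-c\mathbf y^-$. Thus $0\le\mathbf y^-\le cG\mathbf y^-$, which forces $\mathbf y^-=0$. So $\mathbf f\ge0$, $\boldsymbol\ell\ge0$ and $\ell_1\ge d_Kf_1/2$. $\square$

Since $(z_0,z_1)$ is the next initial pair, Lemma 4 can be applied at successive MPC steps.

**Lemma 5.** *A positive mode for $c>0$ exists if and only if $c\le c_K$. In that case there is one whose ratio is the larger root $\mu(c)$ of $\pi_c$, and both roots lie in $(0,1)$.*

*Proof.* On $[0,c_K]$ the roots of $\pi_c$ are real and continuous in $c$. Their product is $d_K\in(0,1)$, and $\mu(0)=1$, so both are positive. For $c>0$ we have $\pi_c(1)=q_K>0$, so both lie in $(0,1)$.

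Let $\mathbf z(c)$ minimize $E_c$ from the initial pair $(1,\mu(c))$. It depends continuously on $c$, satisfies $z_1=\mu(c)^2$, and is identically $1$ at $c=0$. If positivity failed on $[0,c_K]$, then at the first such $c$ we would have $\mathbf z(c)\ge0$ with a zero entry. But then $F=-c\mathbf y^+$, contrary to Lemma 3.

Conversely, let $c$ have a positive mode with ratio $\mu$, and let $0<c'<c$. The minimizer $\mathbf z$ of $E_{c'}$ from $(1,\mu)$ satisfies $F=-c'\mathbf y\ge-c\mathbf y^+$. By Lemma 4 it is positive, so $F_1>-cy_1$. The strict part of that lemma gives $z_1>\mu^2$, that is, $\pi_{c'}(\mu)<0$. The discriminant is therefore positive on $(0,c)$, and $c\le c_K$. $\square$

### C. Unconstrained Case

Let $g_m^k=\delta^k_{m,1}-\delta^k_{m+1,1}$ be the flown gap behind UAV $m$. In particular, $g^0_m=\gamma_m^0-\gamma_{m+1}^0$.

**Theorem 1.** *Suppose that Assumptions 1–2 hold and that $(N-1)a\le c_K$. Then the unconstrained race is orderly. UAV 1 keeps the nominal pace, no UAV falls below it, and every gap $g^k_m$ is nonincreasing in $k$. With $\mu_m=\mu(ma)\in(0,1)$, for all $k\ge1$,*

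$$
g_m^k\ge\mu_m^k\,g_m^0,\qquad 0\le\gamma_1^0-\delta^k_{i,1}\le\big[1+(k-1)(1-\mu_1)\big]\mu_1^{k-1}(\gamma_1^0-\gamma_i^0).\tag{14}
$$

*Proof.* We compare each plan first with its predecessor, then with the plan of the next UAV, and finally with a linear closed loop. Put $c=(N-1)a$.

*Step 1: plans increase with $k$.* The difference $\mathbf z_i^1-\mathbf z_i^0$ has zero initial pair and nonnegative load, so Lemma 4 applies to it. If $\mathbf z_j^k\ge\mathbf z_j^{k-1}$ for all $j$, then (5) gives

$$
F(\mathbf z_i^{k+1}-\mathbf z_i^k)\ge-c\,(\mathbf y_i^{k+1}-\mathbf y_i^k)^+ .
$$

By Lemma 4 and induction, $\mathbf z_i^k\ge\mathbf z_i^{k-1}$ for all $i$ and $k$. The loads in (5) are nonnegative, so Lemma 1 also shows that all velocities $v^k_{i,\tau}$ are nonnegative.

*Step 2: order.* Let $\mathbf e_m^k=\mathbf z_m^k-\mathbf z_{m+1}^k$. We claim that the entries of $\mathbf e^k_m$ are nonnegative and nonincreasing, and that $(e^k_{m,0},e^k_{m,1})\in\mathcal C_{\mu_m}$. This is true at $k=0$. Assume it at $k-1$, for all $m$.

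By Step 1, $\mathbf y_i^k\ge\mathbf y_i^{k-1}\ge\mathbf y_j^{k-1}$ whenever $j\ge i$. Hence the loads of UAVs $m$ and $m+1$ are given by the same function:

$$
F(\mathbf z_i^k)=a\sum_{j\le m}(\mathbf y_j^{k-1}-\mathbf y_i^k)^+,\qquad i=m,\ m+1.\tag{15}
$$

It follows that $F(\mathbf e_m^k)\ge-ma\,\mathbf y(\mathbf e_m^k)^+$. Lemma 4, with $ma$ in place of $c$, gives nonnegativity and the cone condition. Then (15) gives $F(\mathbf e^k_m)\le0$, and Lemma 1 shows that the entries are nonincreasing. This proves the claim.

In particular, $g_m^k\le g_m^{k-1}$. The cone condition gives $e^k_{m,1}\ge\mu_me^{k-1}_{m,1}$, so

$$
g_m^k\ge e^k_{m,1}\ge\mu_m^kg_m^0 .
$$

If $g_m^0>0$, then $e^k_{m,-1}>0$, and Lemma 4 gives $\mathbf e^k_m>0$. Thus the race is orderly. The load of UAV 1 is zero, so its plan stays constant.

*Step 3: decay.* Fix $i\ge2$ and let $\mathbf e^k=\gamma_1^0\mathbf 1-\mathbf z_i^k\ge0$. The term $j=1$ in (5) gives $F(\mathbf e^k)\le-a\,\mathbf y(\mathbf e^k)$.

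Let $\hat{\mathbf e}^k$ be the receding-horizon sequence of minimizers of $E_a$, with $\hat{\mathbf e}^0=\mathbf e^0$. Lemma 4 with parameter $a$ applies at each step to $\hat{\mathbf e}^k-\mathbf e^k$, so $\mathbf e^k\le\hat{\mathbf e}^k$.

The numbers $s_k=\hat e^k_0$ obey the recurrence with characteristic polynomial $\pi_a$, and $s_0=s_1=\gamma_1^0-\gamma_i^0$. If $\mu'\le\mu_1$ is the other root, then

$$
s_{k+1}-\mu_1s_k=(\mu')^k(1-\mu_1)s_0\le\mu_1^k(1-\mu_1)s_0 .
$$

Since $\gamma_1^0-\delta^k_{i,1}\le e^k_0\le s_k$, induction gives the upper bound in (14). $\square$

**Theorem 2.** *Consider the unconstrained race under Assumptions 1–2.*

*(i) If $(N-1)a>c_K$, the race is not orderly. There is a nonempty open set of strictly ordered starts for which, at some $k\ge1$ and $1\le\tau\le K$,*

$$
\delta^k_{N,\tau}>\max_{j<N}\delta^k_{j,\tau}.\tag{16}
$$

*In particular, the pass is flown when $K=1$.*

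*(ii) For every $K$, $b$ and $\varepsilon>0$, there is $N_0$ with the following property. If $N\ge N_0$ and $(N-1)a\ge c_K+\varepsilon$, then (i) holds with $\tau=1$, so the pass is flown.*

*Proof.* Put $c=(N-1)a$. By continuity and translation invariance, it is enough to prove (16) when UAVs $1,\dots,N-1$ start at $0$ and UAV $N$ starts at $-1$. The first $N-1$ UAVs then share a plan $\mathbf r^k$. Writing $\mathbf s^k$ for the plan of UAV $N$, (5) becomes

$$
\begin{aligned}
F(\mathbf s^k)&=c\,\mathbf y(\mathbf r^{k-1}-\mathbf s^k)^+,\\
F(\mathbf r^k)&=(c-a)\,\mathbf y(\mathbf r^{k-1}-\mathbf r^k)^++a\,\mathbf y(\mathbf s^{k-1}-\mathbf r^k)^+ .
\end{aligned}\tag{17}
$$

*Step 1: a fleet that does not react.* Let $c>c_K$, and hold $\mathbf r^k=0$. The gap $\mathbf e^k=-\mathbf s^k$ then satisfies $F=-c\mathbf y^+$.

For $\rho\in[0,1]$, let $\Phi(\rho)$ be the entry $z_1$ of the solution of $F=-c\mathbf y^+$ with initial pair $(1,\rho)$. The function $\Phi$ is continuous, and Lemma 1 gives $\Phi(0)<0$ and $\Phi(1)<1$. By Lemmas 3 and 5, $\Phi(\rho)\ne\rho^2$ on $(0,1)$. Hence $\Phi(\rho)\le\rho^2-\nu$ on $[0,1]$ for some $\nu>0$.

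By homogeneity, the ratio $e^k_0/e^k_{-1}$ starts at $1$ and drops by at least $\nu$ per step while it is positive. So $e_0^k\le0<e^k_{-1}$ for some $k$. Lemma 1 then gives $y_1(\mathbf e^k)<0$, and the pass is flown.

*Step 2: proof of (i).* In (17), $\mathbf r^k$ remains zero up to and including the first step at which $\mathbf y(\mathbf s^k)$ has a positive entry. By Step 1 such a step exists, and (16) holds there.

For (ii) we may now assume that $K\ge2$.

*Step 3: large $c$.* We show that there is $\bar c=\bar c(b)$ such that, for $c\ge\bar c$ and every $N$, the pass is flown at step 2.

Let $\sigma=s^1_1$. At step 1, the plan $(-1,-1,1,\dots,1)$ has normalized cost $4b+8$, so $c\,[(1-\sigma)^+/2]^2\le4b+8$. We can therefore choose $\bar c$ so that $c\ge\bar c$ forces $\sigma>(1+b)/(3+b)$. The entries of $\mathbf s^1$ are nondecreasing, so its load then vanishes for $\tau\ge2$.

We have $\mathbf r^1=0$, and Lemma 1 gives $\mathbf r^2\ge0$. Suppose that $r^2_1>1+\sigma$. Then $\mathbf r^2-\mathbf s^1$ has initial pair $(1,1)$, has $v_1>0$, and has nonnegative load for $\tau\ge2$. By Lemma 1 it is positive. By (17), the load of $\mathbf r^2$ then vanishes, so $\mathbf r^2=0$, a contradiction. Hence $y_1(\mathbf r^2)\le(1+\sigma)/2$.

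The plan $\mathbf s^2$ starts from $(-1,\sigma)$. Lemma 1 and the choice of $\bar c$ give

$$
y_1(\mathbf s^2)\ge\sigma+\frac{1+\sigma}{2(2+b)}>\frac{1+\sigma}2\ge y_1(\mathbf r^2).
$$

*Step 4: bounded $c$.* Regard (17) as a system with real parameters $0\le a\le c$. Each iterate is continuous in $(a,c)$. At $a=0$ we have $\mathbf r^k=0$, so by Step 1 the pass is flown for every $c>c_K$. A flown pass is an open condition.

By compactness, there is $a_0>0$ such that the pass is flown whenever $a\le a_0$ and $c_K+\varepsilon\le c\le\bar c$. Since $a=c/(N-1)$, any $N_0\ge1+\bar c/a_0$ suffices. $\square$

Theorems 1 and 2 and Lemma 2 give (1), because $c\le c_1$ is equivalent to $b-c/4\ge\sqrt{2c}$, and $c\le c_\infty$ is equivalent to $b-c/4\ge2\sqrt c$.

### D. Original Problem

We now restore the limits (2). They are inactive below an initial spread that does not depend on $N$, $K$ or $h$.

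**Theorem 3.** *Suppose that Assumptions 1–2 hold, and consider starts with*

$$
R:=\gamma_1^0-\gamma_N^0\le\min_i\,\min\Big\{\dot\delta_{i,\max}\sqrt{\tfrac{w_3}{2w_2}},\ \ddot\gamma_{i,\max}\tfrac{w_3}{w_2}\Big\}.\tag{18}
$$

*The constrained race preserves the order of the plans for all such strictly ordered starts if and only if $(N-1)a\le c_K$. On the starts satisfying (18), Theorems 1 and 2 hold for the constrained race.*

*Proof.* The passes in Theorem 2 occur after finitely many steps, and the unconstrained race is positively homogeneous. After scaling the start down, (18) holds and all plans up to the pass satisfy (2). So the constrained race makes the same pass.

Now let $c=(N-1)a\le c_K$. We show that every unconstrained plan $\mathbf z=\mathbf z_i^k$ satisfies (2). By the proof of Theorem 1, its entries are nondecreasing and lie in $[\gamma_i^0,\gamma_1^0]$. Since $F\ge0$, (7) gives $\bar u_\tau\ge-bR$.

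The plans $\gamma_1^0\mathbf 1-\mathbf z_i^k$ satisfy $F\ge-c\mathbf y^+$, so Lemma 4 applies to them at every step. In terms of $\mathbf z$, its conclusion $\ell_1\ge0$ reads $v_1\le d_Kv_0+q_K(\gamma_1^0-z_0)$. As $q_K\le\sqrt{c_1}\le b$, we get $\bar u_0\le bR$.

Differencing (6) gives, with $\bar u_K=0$,

$$
(2+b)\bar u_\tau-\bar u_{\tau-1}-\bar u_{\tau+1}=-\tfrac12(F_\tau+F_{\tau+1})\le0,\qquad 1\le\tau<K .
$$

So $\bar u$ has no positive interior maximum, and $|\bar u_\tau|\le bR$ for all $\tau$.

Finally, $v_{\tau+1}^2-v_\tau^2=2\bar u_\tau(y_{\tau+1}-y_\tau)$. Summing over the flown steps and then along the current plan gives $v_\tau^2\le2bR^2$. In the original units,

$$
|u|\le \frac{w_2}{w_3}R,\qquad 0\le\dot\delta\le\sqrt{\frac{2w_2}{w_3}}\,R .
$$

By (18), the constrained and unconstrained races coincide. $\square$

The comparison principle also shows that path-following corrections are not amplified.

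**Theorem 4.** *Suppose that Assumption 1 holds and that $(N-1)a\le c_K$. Let $\tilde\delta$ be the unconstrained race with arbitrary corrections $\alpha_i^k$, and let $\delta$ be the unconstrained race from the same start without corrections. Then, for all $i$, $k$ and $\tau$,*

$$
|\tilde\delta^k_{i,\tau}-\delta^k_{i,\tau}|\le A_k:=\sum_{l=1}^k\max_j|\alpha_j^l| .
$$

*Proof.* Put $c=(N-1)a$ and $\mathbf e_i^k=\tilde{\mathbf z}_i^k-\mathbf z_i^k+A_k\mathbf 1$, so that $\mathbf e_i^0=0$. The initial pair of $\mathbf e^k_i$ is

$$
(e^{k-1}_{i,0},e^{k-1}_{i,1})+(A_k-A_{k-1}-\alpha_i^k)(1,1),
$$

and the second term lies in $\mathcal C_{\mu(c)}$. If $\mathbf e_j^{k-1}\ge0$ for all $j$, then (5) and $A_k\ge A_{k-1}$ give $F(\mathbf e_i^k)\ge-c\,\mathbf y(\mathbf e_i^k)^+$. By Lemma 4 and induction, $\mathbf e^k_i\ge0$. Exchanging the two races gives the opposite bound. $\square$

## V. Corridor Navigation

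### A. MPC Horizon

Take $h=0.05$ and $(w_1,w_2,w_3)=(1,5,1)$. By (1), the largest orderly fleet has 13 UAVs when $K=1$. For all sufficiently long horizons it has only 7.

One extra prediction step can already matter. Take $h=1$, $(w_1,w_2,w_3)=(0.1,1,1)$ and $N=5$, so that $b=1$ and $c=0.4$. Then

$$
(W_1,Q_1)=(2.1,\,0.2),\qquad (W_2,Q_2)=(6.71,\,1.42).
$$

Here $c<c_1\approx0.404$, while $D_2=-1.7519<0$. The race is orderly for $K=1$ and for no $K\ge2$.

### B. A Race That Creates Spacing

By (14), an orderly race keeps a gap above a small safety margin for a number of steps that grows only logarithmically in the inverse of that margin. This is compatible with the simulation in [1], which starts with large gaps and races for a finite time.

To obtain a lasting separation, we combine the race with the offsets used in the offline ordering of [1], assigning ranks when the race starts. Fix $\Delta>0$, and replace the racing term in (3) by

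$$
w_1\sum_{\tau=1}^K\sum_{j\ne i}\Big[\big(\delta^{k-1}_{j,\tau}-\delta^k_{i,\tau}-(i-j)\Delta\big)^+\Big]^2 .\tag{19}
$$

**Corollary 1.** *Suppose that Assumptions 1–2 hold and that $(N-1)a\le c_K$. In the unconstrained race with the term (19), every gap $g_m^k$ converges monotonically and exponentially to $\Delta$. In particular,*

$$
g_m^k\ge\min\{g_m^0,\Delta\}\qquad\text{for all }k,
$$

*and no UAV falls below the nominal pace. The same holds under the limits (2) if the spread of the numbers $\gamma_i^0+i\Delta$ obeys the bound in (18). In the unconstrained race with corrections, the lower bound on $g_m^k$ decreases by at most $2A_k$.*

*Proof.* The variables $\delta_i+i\Delta$ follow the race (3). Apply Theorem 1 after sorting them. Up to sign, any difference of two such variables is a sum of consecutive sorted gaps, so it tends to zero monotonically and exponentially. The quantity $g^k_m-\Delta$ is such a difference. The remaining claims follow from Theorems 3 and 4. $\square$

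## VI. Conclusion and Future Work

For starts at nominal pace and exact path-following, we found the exact condition under which the unconstrained corridor race keeps its plans in order, for every fleet size, time step and horizon. The condition tightens strictly as the horizon grows. When it holds, the initial leader stays first and all gaps close, while rank offsets make the gaps converge to a prescribed spacing.

Two questions remain open. For $K\ge2$, failure of the condition always produces a planned pass from some start, but we have not shown that a pass is flown for every fleet size and every weight above the threshold. We have also not treated initial spreads beyond (18), where the vehicle limits can become active.
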